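# CONTINUOUSLY DISCOUNTED MARKOV DECISION MODELS WITH UNBOUNDED RATES: SHARP LIMITS FOR STATIONARY POLICIES UNDER THE FORWARD EQUATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the continuous time decision model of Kakumanu [9] without his bound on the transition rates. The state space $\mathbf S$ and the action space $\mathbf A$ are countable. While action $a$ is used in state $i$, return accrues at the rate $r(i,a)$, and jumps to $j\ne i$ occur at the rate $q_{ij}(a)\ge0$. The function $r$ is bounded, and $\alpha>0$ is the discount rate. Write $q_i(a)=-q_{ii}(a)$, and let $r(a)$ and $Q(a)$ be the corresponding vector and matrix.

A *Markov policy* $\pi$ prescribes an action $\pi(i,t)$ which is Lebesgue measurable in $t$. It is *stationary* if it does not depend on $t$. As in [9], all policies are deterministic. We write $r(t,\pi)$ and $Q(t,\pi)$ for the returns and rates in force at time $t$, omitting $t$ for a stationary policy. Our standing assumptions are the following.

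ASSUMPTION A. $q_i(a)=\sum_{j\ne i}q_{ij}(a)<\infty$ for all $i$ and $a$.

ASSUMPTION B. Only those policies are considered for which each function $t\mapsto q_i(\pi(i,t))$ is locally integrable on $[0,\infty)$.

Assumption B excludes no stationary policy. It excludes no policy at all if $\sup_a q_i(a)<\infty$ for each $i$.

A *transition function* for $\pi$ is a family of stochastic matrices $F(s,t)$, $0\le s\le t$, which satisfies the Chapman–Kolmogorov equations, has entries locally absolutely continuous in $t\in[s,\infty)$, and for every $s$ solves

$$\frac{\partial}{\partial t}F(s,t)=F(s,t)Q(t,\pi)\quad\text{for almost all }t\ge s,\qquad F(s,s)=I. \tag{1.1}$$

The return of the pair $(\pi,F)$ is the vector

$$\Psi(\pi,F)=\int_0^\infty e^{-\alpha t}F(0,t)\,r(t,\pi)\,dt. \tag{1.2}$$

We call $\pi$ *admissible* if it has exactly one transition function, and then write $\Psi(\pi)$. This is the property by which returns are defined in [9]. Suppose that an admissible policy exists, and let $g$ be the coordinatewise supremum of $\Psi(\pi)$ over all admissible $\pi$. We say that *stationary policies suffice* if for every $\varepsilon>0$ some admissible stationary $\sigma$ satisfies $\Psi(\sigma)\ge g-\varepsilon\mathbf 1$, where $\mathbf 1$ is the vector of ones.

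When $q_i(a)\le M$ for a constant $M$, every policy is admissible. Kakumanu proved in this case that stationary policies suffice, that one of them is optimal if $\mathbf A$ is finite, and that $g$ is the only bounded solution of

$$\alpha g=\sup_a\{r(a)+Q(a)g\}. \tag{1.3}$$

Our problem is to determine how far the constant bound can be relaxed.

Guo and Hernández-Lerma [7] and Piunovskiy and Zhang [13], among others, treat unbounded rates under drift conditions which rule out explosion. Explosion is allowed by Guo, Piunovskiy and Zhang [8] and by Feinberg, Mandava and Shiryaev [3], but there the process is stopped when it explodes. The stopped problem reduces to total reward dynamic programming, for which the closest results are those of Ornstein [12] and Feinberg and Sonin [5]; see also [11]. Definition (1.2) leads to a different problem, because an admissible policy may explode and come back from infinity. Such processes are classical in the absence of control [1], [10], [14]. We know of no earlier result comparing stationary and Markov policies for them.

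Let $M(0),M(1),\dots$ be positive and nondecreasing, and let $L\in\{1,2,\dots,\infty\}$. Denote by $\mathcal C_L(M)$ the class of models on the integers which have an admissible policy, have jumps of size at most $L$, and satisfy $q_i(a)\le M(|i|)$. We show (Theorem 3.4) that stationary policies suffice throughout $\mathcal C_L(M)$ if and only if

$$\begin{cases}\ \sum_j M(j)^{-1/2}=\infty, & \text{when } L=1,\\[2pt] \ \sum_j M(j)^{-1}=\infty, & \text{when } 2\le L<\infty,\\[2pt] \ M\text{ is bounded}, & \text{when } L=\infty.\end{cases} \tag{1.4}$$

Thus birth and death rates may grow like $j^2(\log j)^2$, well beyond the point at which explosion begins, but not like $j^2(\log j)^{2+\delta}$. Whenever (1.4) fails we construct a model with two actions and $0\le r\le1$ in which the gap is as large as possible. On a half line of initial states every admissible stationary policy earns zero, while the returns of one admissible Markov policy have supremum $1/\alpha$.

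The positive half rests on Theorem 2.5, which has no growth condition: if the transition function may be chosen together with the policy, then stationary pairs are uniformly $\varepsilon$-optimal. In Section 4 we show that, for finite $L$, the other two conclusions of [9] hold throughout $\mathcal C_L(M)$ exactly when $\sum 1/M(j)=\infty$.

Throughout, $\zeta$ is the time at which the jumps accumulate. If the rates are bounded in time at each state, the state probabilities of the process killed at $\zeta$ form the least nonnegative solution of the forward equation with the given initial distribution [2], [6]. We call this the *minimal solution*. In particular, a stationary policy which is *regular*, meaning that $\zeta=\infty$ almost surely from every state, is admissible. The supremum norm is denoted by $\|\cdot\|$, the $i$th unit row vector by $\delta_i$, and $i_1,i_2,\dots$ is an enumeration of $\mathbf S$.

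**2. Existence of $\varepsilon$-optimal stationary pairs.** In the lemmas of this section the actions at $i$ may be restricted to a nonempty set $\mathbf A(i)\subset\mathbf A$. We call the result a *submodel*. The letters $\sigma$ and $\tau$ denote stationary policies.

As a tool we use *rules*. A rule $\phi$ assigns to each $i$ a probability $\phi(\cdot\mid i)$ on $\mathbf A(i)$ with $q_i(\phi)=\sum_a\phi(a\mid i)q_i(a)<\infty$. We define $Q(\phi)$ and $r(\phi)$ by averaging. Every stationary policy is a rule. Let $\Delta_\phi$ be the diagonal matrix with entries $\alpha+q_i(\phi)$, and define $P_\phi$, $R_\phi$ and $h_\phi$ by

$$\alpha I-Q(\phi)=\Delta_\phi(I-P_\phi),\qquad R_\phi=\sum_{n\ge0}P_\phi^n\Delta_\phi^{-1},\qquad h_\phi=\mathbf 1-\alpha R_\phi\mathbf 1=\lim_nP_\phi^n\mathbf 1 .$$

Thus $R_\phi$ is the Laplace transform at $\alpha$ of the minimal solution. The following facts come directly from the series.

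For bounded $f\ge0$, the vector $R_\phi f$ is the least $v\ge0$ with $(\alpha I-Q(\phi))v\ge f$. For a summable row $\mu\ge0$, the row $\mu R_\phi$ is the least $\eta\ge0$ with $\eta(\alpha I-Q(\phi))\ge\mu$. In both cases equality holds. Also $P_\phi^nR_\phi\mathbf 1\to0$ pointwise. Since $h_\phi=P_\phi^nh_\phi\le\|h_\phi\|P_\phi^n\mathbf 1$, the norm $\|h_\phi\|$ is $0$ or $1$.

We shall use the following comparison, for bounded $v,f$ and a constant $C$:

$$(\alpha I-Q(\phi))v\ge f\ \text{ and }\ v\ge-CR_\phi\mathbf 1\quad\Longrightarrow\quad v\ge R_\phi f. \tag{2.1}$$

To obtain it, apply minimality to $v+C'R_\phi\mathbf 1$ with $C'=\max(C,\|f\|)$.

Put $K=\|r\|$, $u_\sigma=R_\sigma r(\sigma)$ and $V=\sup_\sigma u_\sigma$. The first lemma concerns only the killed process and belongs to the circle of results in [5]. We include a proof.

LEMMA 2.1. *The inequality $\alpha V_i\ge r(i,a)+(Q(a)V)_i$ holds for all $i$ and $a\in\mathbf A(i)$. Moreover, $V\ge R_\phi r(\phi)$ for every rule $\phi$.*

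PROOF. Let $w=\inf_\sigma R_\sigma\mathbf 1$ and $\varepsilon>0$. Choose $\sigma_k$ with $(R_{\sigma_k}\mathbf 1)(i_k)\le w(i_k)+\varepsilon2^{-k}$, and put

$$v_k=R_{\sigma_k}\mathbf 1+\varepsilon(1-2^{1-k})\mathbf 1 .$$

For $m>k$ we have $v_m(i_k)\ge v_k(i_k)$. Hence $v=\inf_mv_m$ is attained at every state, and $v\le w+\varepsilon\mathbf 1$. Let $\tau(i)=\sigma_m(i)$, where $m$ attains the infimum at $i$. Then $(\alpha I-Q(\tau))v\ge\mathbf 1$, so

$$R_\tau\mathbf 1\le w+\varepsilon\mathbf 1. \tag{2.2}$$

Next, if $\sigma$ and $\sigma'$ differ at finitely many states, then

$$R_\sigma\mathbf 1\le CR_{\sigma'}\mathbf 1\quad\text{for some constant }C. \tag{2.3}$$

It is enough to treat a difference at one state $i$. Take $C=1/(\alpha(R_{\sigma'}\mathbf 1)_i)\ge1$ and $z=\min(CR_{\sigma'}\mathbf 1,\alpha^{-1}\mathbf 1)$. Since $z_i=1/\alpha$, we have $(\alpha I-Q(\sigma))z\ge\mathbf 1$ at every state. This gives (2.3).

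Consider the finitely many policies which agree with $\tau$ outside $\{i_1,\dots,i_n\}$ and which use, at each of these $n$ states, either the action of $\tau$ or one of the first $n$ allowed actions. Let $\sigma$ maximize $\sum_k2^{-k}u_\sigma(i_k)$ among them, and write $u^n=u_\sigma$. We claim that $\alpha u^n_i\ge r(i,a)+(Q(a)u^n)_i$ for every pair $(i,a)$ used by one of these policies. Otherwise, change $\sigma$ at $i$ to $a$, obtaining $\sigma'$. By (2.3) and (2.1), $u_{\sigma'}-u_\sigma$ is nonnegative and is positive at $i$. This contradicts the choice of $\sigma$.

In particular $(\alpha I-Q(\tau))u^n\ge r(\tau)$, so (2.3) and (2.1) give $u^n\ge u_\tau$. Let $U$ be a pointwise limit of a subsequence of $u^n$. Then $u_\tau\le U\le V$, and by bounded convergence $U$ satisfies the inequality of the lemma for every allowed pair. By (2.2), $U+K\varepsilon\mathbf 1\ge-Kw$.

Now let $\phi$ be a rule. The equation $(\alpha I-Q(\phi))R_\phi\mathbf 1=\mathbf 1$ is an average over actions. Hence some $\sigma$ satisfies $(\alpha I-Q(\sigma))R_\phi\mathbf 1\ge\mathbf 1$, and so $w\le R_\sigma\mathbf 1\le R_\phi\mathbf 1$. It follows from (2.1) that $U+K\varepsilon\mathbf 1\ge R_\phi r(\phi)$. In particular $U\le V\le U+K\varepsilon\mathbf 1$. Both assertions follow as $\varepsilon\to0$. □

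The next lemma is the usual decomposition of an excessive measure at the first visit to a set.

LEMMA 2.2. *Let $\eta\ge0$ be a summable row with $\eta(\alpha I-Q(\phi))\ge0$, and let $D\subset\mathbf S$ be finite. Then $\eta=\eta^D+y^DR_\phi$, where $\eta^D\ge0$ vanishes on $D$ and $y^D\ge0$ vanishes off $D$.*

PROOF. Write $P=P_\phi$ and $x=\eta\Delta_\phi$, so that $xP\le x$. Let $I_D$ be the diagonal projection on $D$, and put

$$z=xI_D\sum_{n\ge0}\bigl(P(I-I_D)\bigr)^n .$$

Induction on the partial sums gives $z\le x$. Also $z=x$ on $D$ and $z=zP$ off $D$. Hence $y^D=z-zP$ is nonnegative and vanishes off $D$. The row $xI_D\sum_nP^n$ has finite entries and dominates $z$, so $zP^n\to0$ and $z=y^D\sum_nP^n$. Take $\eta^D=(x-z)\Delta_\phi^{-1}$. □

A *flow with source $\mu$*, where $\mu\ge0$ is summable, is a summable array $\eta(i,a)\ge0$ on the allowed pairs such that

$$\sum_a\eta(j,a)\bigl(\alpha+q_j(a)\bigr)=\mu_j+\sum_{i\ne j}\sum_a\eta(i,a)q_{ij}(a)<\infty,\qquad j\in\mathbf S. \tag{2.4}$$

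Equivalently, $\eta(i,a)=\eta_i\phi(a\mid i)$ for a rule $\phi$ and a summable row $\eta\ge0$ with $\eta(\alpha I-Q(\phi))=\mu$. We then speak of a flow *of* $\phi$, and use one letter for the row and the array. Write $|\eta|$ for the $\ell^1$ norm and $\langle\eta,r\rangle=\sum\eta(i,a)r(i,a)$.

An *entrance* is a flow $\nu$ with source zero and $\alpha|\nu|=1$. It is *pure* if it is a flow of a stationary policy. We need the following classical construction; see Reuter [14] and Anderson [1, Chapter 4].

**(R)** *If $\nu$ is an entrance of $\sigma$, then $\sigma$ has a time-homogeneous transition function whose Laplace transform at $\alpha$ is $R_\sigma+h_\sigma\nu$.*

In the next proof, the splitting at one state is the standard one for occupation measures; compare [4]. The normalization after each split is what allows us to split at every state without losing the entrance.

LEMMA 2.3. *Every entrance is the expectation of a random pure entrance.*

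PROOF. Let $\nu$ be an entrance of $\phi$, and let $\nu_i>0$. For each $a$ with $\phi(a\mid i)>0$, let $\phi_a$ use $a$ at $i$ and agree with $\phi$ elsewhere. Let $\theta$ and $\theta_a$ be the flows $\delta_iR_\phi$ and $\delta_iR_{\phi_a}$, regarded as arrays. Let $\xi_a$ be the part of $\theta_a$ accumulated before the first return to $i$, and let $\rho_a<1$ be the expected discount factor at that return. Summing over successive returns gives

$$\theta_a=\frac{\xi_a}{1-\rho_a},\qquad \theta=\frac{\sum_ap_a\xi_a}{\sum_ap_a(1-\rho_a)},\qquad p_a=\frac{\phi(a\mid i)(\alpha+q_i(a))}{\alpha+q_i(\phi)}.$$

Thus $\theta=\sum_a\lambda_a\theta_a$, with positive weights of sum one.

Lemma 2.2 with $D=\{i\}$ gives $\nu=\nu^D+y\theta$ for a number $y>0$. Each $\nu^{(a)}=\nu^D+y\theta_a$ is a nonzero flow of $\phi_a$ with source zero, and $\nu=\sum_a\lambda_a\nu^{(a)}$. Choose $\nu^{(a)}/(\alpha|\nu^{(a)}|)$ with probability $\alpha\lambda_a|\nu^{(a)}|$. This random entrance has mean $\nu$, uses one action at $i$, and has support contained in that of $\nu$.

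Do this successively at $i_1,i_2,\dots$, making no change at a state of mass zero. We obtain a martingale $\nu^n$ of entrances, with filtration $\mathcal F_n$. Its coordinates are bounded by $1/\alpha$. Hence it converges coordinatewise almost surely to an array $\nu^\infty$, and $\nu^n=E[\nu^\infty\mid\mathcal F_n]$. The limit uses at most one action at each state.

If $\Lambda$ is a linear form with nonnegative coefficients and $\Lambda(\nu)<\infty$, then

$$\Lambda(\nu^n)=E[\Lambda(\nu^\infty)\mid\mathcal F_n]\to\Lambda(\nu^\infty)\quad\text{almost surely}.$$

Applying this to the total mass and to both sides of (2.4), we see that $\nu^\infty$ is almost surely an entrance. □

Consider the condition

**(N)** $\langle\nu,r\rangle\le0$ for every pure entrance $\nu$.

It is inherited by submodels. A flow of $\phi$ with source $\mu$ is $\mu R_\phi$ plus a flow with source zero. Therefore Lemmas 2.1 and 2.3 show that, under (N),

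$$\langle\eta,r\rangle\le\mu V\quad\text{for every flow $\eta$ with source }\mu. \tag{2.5}$$

Ornstein's method [12] is to fix a policy on the set where it is nearly optimal. The following version also covers $\mu=0$, and so preserves an entrance.

LEMMA 2.4. *Assume* (N), *and let $\varepsilon>0$. Let $\eta$ be a flow of $\sigma$ with source $\mu$ and $\langle\eta,r\rangle\ge\mu V-\varepsilon^2$. Form a submodel by allowing only $\sigma(i)$ at the states of*

$$B=\{i:u_\sigma(i)\ge V(i)-\varepsilon\},$$

*and let $V'$ be the supremum of $u_\tau$ over its stationary policies. Then*

(a) $V'\ge V-\varepsilon\mathbf 1$, *and*

(b) *every stationary policy of the submodel has a flow $\eta'$ with source $\mu$ such that $|\eta'-\eta|\le2\varepsilon/\alpha$ as arrays.*

PROOF. (a) Let $\tau$ be a policy of the original model, and let $\tau'$ equal $\sigma$ on $B$ and $\tau$ elsewhere. Put $z=(u_\tau-V'-\varepsilon\mathbf 1)^+$. Since $V'\ge u_\sigma$, the vector $z$ vanishes on $B$. Let $P$ be $P_\tau$ with its rows in $B$ replaced by zero. Lemma 2.1, applied to the submodel, gives $z\le Pz$.

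Now $P\le P_\tau$ and $P\le P_{\tau'}$. Since $V'\ge u_{\tau'}$, we also have $z\le KR_\tau\mathbf 1+KR_{\tau'}\mathbf 1$. Hence

$$z\le P^nz\le KP_\tau^nR_\tau\mathbf 1+KP_{\tau'}^nR_{\tau'}\mathbf 1\to0 .$$

As $\tau$ was arbitrary, (a) follows.

(b) For a finite set $D$ disjoint from $B$, write $\eta=\eta^D+y^DR_\sigma$ by Lemma 2.2. For any policies $\tau_j$, the array $\eta^D+\sum_{j\in D}y_j^D\delta_jR_{\tau_j}$ is a flow with source $\mu$. Here each term carries the actions of its own policy. Using (2.5) and optimizing each $\tau_j$, we get

$$\langle\eta^D,r\rangle+y^DV\le\mu V\le\langle\eta^D,r\rangle+y^Du_\sigma+\varepsilon^2 .$$

Since $V-u_\sigma>\varepsilon$ on $D$, this gives $|y^D|\le\varepsilon$, and hence $|\eta-\eta^D|\le\varepsilon/\alpha$.

Let $D$ increase to $\mathbf S\setminus B$ along a sequence for which $\eta^D\to\eta^*$ and $y^D\to y$ pointwise. Then $\eta^*$ vanishes off $B$, $|y|\le\varepsilon$, and $|\eta-\eta^*|\le\varepsilon/\alpha$. Since $\eta^D\le\eta$, dominated convergence gives $\eta^*(\alpha I-Q(\sigma))=\mu-y$. If $\tau$ agrees with $\sigma$ on $B$, then $\eta'=\eta^*+yR_\tau$ is the required flow of $\tau$. □

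THEOREM 2.5. *Suppose that some Markov policy has a transition function. Let $g^*$ be the supremum of $\Psi(\pi,F)$ over all Markov policies and all their transition functions.*

(i) *For every $\varepsilon>0$ there are a stationary $\sigma$ and a time-homogeneous transition function $F$ for $\sigma$ with $\Psi(\sigma,F)\ge g^*-\varepsilon\mathbf 1$.*

(ii) *The vector $g^*$ satisfies* (1.3) *at every state $i$ with $\sup_aq_i(a)<\infty$.*

PROOF. Adding a constant $c$ to $r$ adds $c/\alpha$ to every return, and to $\langle\nu,r\rangle$ for every entrance. If pure entrances exist, we may therefore assume that the supremum of $\langle\nu,r\rangle$ over them is zero. If there are none, we may assume that $r\ge1$. In either case (N) holds.

We first show that $g^*\le V$. Fix a pair $(\pi,F)$, a state $i$ and $T>0$. Let $\pi'$ repeat the restriction of $\pi$ to $[0,T)$ periodically, and put

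$$p(t)=\delta_iF(0,T)^nF(0,t-nT),\qquad nT\le t<(n+1)T .$$

By Tonelli's theorem, $p$ satisfies the integrated forward equation for $\pi'$. Define

$$\eta(j,a)=\int_0^\infty e^{-\alpha t}p_j(t)\,1\{\pi'(j,t)=a\}\,dt .$$

Periodicity and Assumption B make the left side of (2.4) finite. Integration by parts then shows that $\eta$ is a flow with source $\delta_i$. By (2.5),

$$\Psi(\pi,F)_i\le\langle\eta,r\rangle+2Ke^{-\alpha T}/\alpha\le V_i+2Ke^{-\alpha T}/\alpha .$$

Letting $T\to\infty$ gives $g^*\le V$.

Fix $0<\delta<1/4$. We apply Lemma 2.4 in steps $k=0,1,\dots$, with $\varepsilon=\delta2^{-k}$ at step $k$. At step $0$ we use $\mu=0$ and a pure entrance $\nu$ with $\langle\nu,r\rangle\ge-\delta^2$. This step is omitted if there is no pure entrance. At step $k\ge1$, let $V^k$ be the value of $V$ for the current submodel. Choose a policy $\sigma_k$ of that submodel with $u_{\sigma_k}(i_k)\ge V^k(i_k)-\delta^24^{-k}$, and use the flow $\delta_{i_k}R_{\sigma_k}$. By part (a) of the lemma, $V^k\ge V-2\delta\mathbf 1$ for all $k$.

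The action sets decrease, and each is either $\mathbf A$ or a single action. Hence some $\sigma$ belongs to all the submodels. By part (b), for each $k\ge1$ it has a flow $\eta'$ with source $\delta_{i_k}$ and

$$\langle\eta',r\rangle\ge V(i_k)-2\delta-\delta^2-2K\delta/\alpha .$$

The difference $\eta'-\delta_{i_k}R_\sigma$ is a flow of $\sigma$ with source zero, so (N) gives $u_\sigma(i_k)\ge\langle\eta',r\rangle$. Consequently

$$V-C\delta\mathbf 1\le u_\sigma\le V,\qquad C=3+2K/\alpha. \tag{2.6}$$

Suppose that pure entrances exist. By step $0$, $\sigma$ has a flow $\nu'$ with source zero, $\alpha|\nu'|\ge1-2\delta\ge1/2$ and $\langle\nu',r\rangle\ge-C\delta$. Normalize $\nu'$ and apply (R). The resulting $F$ satisfies

$$\Psi(\sigma,F)=u_\sigma+h_\sigma\frac{\langle\nu',r\rangle}{\alpha|\nu'|}\ge V-3C\delta\mathbf 1 .$$

Suppose that there is no pure entrance. Then $V\ge g^*\ge\alpha^{-1}\mathbf 1$, while $u_\sigma\le K\alpha^{-1}(\mathbf 1-h_\sigma)$. For $C\delta<1/\alpha$, (2.6) forces $\|h_\sigma\|<1$, and hence $h_\sigma=0$. Thus $\sigma$ is regular, and its return is $u_\sigma$.

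Since $\delta$ is arbitrary, (i) holds in both cases and $g^*=V$. One inequality in (ii) is Lemma 2.1. The other follows from (2.6) and the equation $\alpha u_\sigma=r(\sigma)+Q(\sigma)u_\sigma$ as $\delta\to0$. □

COROLLARY 2.6. *Suppose that an admissible policy exists and that no stationary policy has more than one transition function. Then stationary policies suffice, and $g=g^*$.*

Indeed, the policy given by Theorem 2.5 is then admissible.

**3. Counterexamples and the growth of the rates.** Our basic examples are models on the integers with no jumps between the *left half* $\{-1,-2,\dots\}$ and the *right half* $\{0,1,\dots\}$. The left half is always the same. We are given $M$ with $\sum1/M(j)<\infty$. The state $-1$ is absorbing, and for $j\ge2$ the process moves from $-j$ to $-j+1$ at the rate $M(j)$, whatever the action. This half can be entered from infinity, as in Kendall's "flash" [10].

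LEMMA 3.1. *In such a model, let $\pi$ have rates bounded in time at each state. Suppose that on the right half, for every initial time and initial distribution,*

(a) *the minimal solution is the only substochastic solution of the forward equation, and*

(b) *$P(\zeta=t)=0$ for every finite $t$.*

*Here initial distributions of mass less than one are included. Then $\pi$ is admissible. Starting from $i\ge0$, the probability of being in the left half at time $t$ is $P_i(\zeta\le t)$.*

PROOF. Fix an initial time and a probability distribution on $\mathbf S$. Let $E_j$, $j\ge2$, be exponential variables with rates $M(j)$, independent of each other and of the process, and let $E_1=\infty$. After an explosion, place the process at $-j$ during

$$\Bigl[\zeta+\sum_{k>j}E_k,\ \ \zeta+\sum_{k\ge j}E_k\Bigr).$$

By (b), the state probabilities sum to one at every time. The probability of having left $-j$ by a given time is its exit rate multiplied by the expected time spent there so far. Every departure from $-j-1$ is an arrival at $-j$. Thus the integrated forward equation holds on the left half, as it does on the right.

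Any two stochastic solutions with the same initial value agree on the right half, by (a). Their difference on the left half has sum zero. Let $x_j$ be the Laplace transform at $\lambda>0$ of its coordinate at $-j$. Then

$$\lambda x_1=M(2)x_2,\qquad(\lambda+M(j))x_j=M(j+1)x_{j+1}\quad(j\ge2).$$

The $x_j$ have a common sign and sum to zero, so they all vanish. Hence the stochastic solution is unique. The Chapman–Kolmogorov equations follow from this uniqueness. □

We now give the main construction. For a rate matrix on the right half, call $N\ge1$ a *cut point* if no jump passes from below $N$ to above $N$, or from above $N$ to below $N$. We put a gate at each cut point. A stationary policy either closes infinitely many gates, which prevents explosion, or leaves open a way back from infinity. A Markov policy can open the gates often enough for explosion but too seldom for a return.

LEMMA 3.2. *Let $Q^0$ be an irreducible rate matrix on the right half which satisfies Assumption A. Suppose that it has a transient jump chain, infinitely many cut points, and a positive summable row $m$ with $mQ^0=0$.*

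*Define two actions on the right half. "Go" uses $Q^0$. "Wait" has rate zero at the cut points and agrees with "go" elsewhere. Let $r=1$ on the left half and $r=0$ on the right half. Then:*

(i) *Every stationary policy has a transition function with return zero on the right half. Admissible stationary policies exist, and all of them have return zero there.*

(ii) *There is an admissible Markov policy $\pi$ with $\sup_{i\ge0}\Psi(\pi)_i=1/\alpha$.*

PROOF. Let $E^0$ denote expectation for the process with rates $Q^0$, and let $G(i,j)$ be its expected time at $j$ before $\zeta$, starting from $i$. The row $(m_jq^0_j)$ is invariant for the jump chain. So the expected number of visits to $j$ before a return to $0$, starting from $0$, is at most $m_jq_j^0/(m_0q_0^0)$. It follows that $G(0,j)\le G(0,0)m_j/m_0$, and hence $E_0^0\zeta<\infty$.

The process reaches every cut point above its initial state, and these hitting times increase to $\zeta$. By the strong Markov property, $E_N^0\zeta\to0$ as $N\to\infty$ through cut points. By transience, the probability of visiting any fixed state from $N$ also tends to zero.

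(i) If $\sigma$ waits at infinitely many cut points, then from each initial state the process stays in a finite set. So $\sigma$ is regular, and its return on the right half is zero.

Suppose that $\sigma$ waits only at a finite set $D$ of cut points. Let $R^0$ and $h^0$ correspond to $Q^0$ as in Section 2. Since $m(\alpha I-Q^0)=\alpha m$, the row $\nu=m-\alpha mR^0$ is nonnegative and satisfies $\nu(\alpha I-Q^0)=0$. Its mass is $mh^0>0$. Write $\nu=\nu^D+y^DR^0$ by Lemma 2.2. Then $\nu^D+y^DR_\sigma$ is a nonzero flow of $\sigma$ with source zero, carried by the right half. After normalization, (R) gives a transition function under which the right half is never left. This proves (i).

(ii) Put $N_0=0$. Choose cut points $N_1<N_2<\cdots$ so that

$$E^0_{N_k}\zeta\le2^{-k},\qquad P_{N_k}(\text{the jump chain visits }N_{k-1})\le4^{-k}. \tag{3.1}$$

Write $G_k=G(N_k,N_k)$ and $\kappa_k=q^0_{N_k}$, so that $1/\kappa_k\le G_k\le2^{-k}$. Put $t_k=2^{-k}/(\kappa_kG_k)$, which is at least $1/\kappa_k$.

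The policy $\pi$ always goes, except at the states $N_k$ with $k\ge1$. At $N_k$ it is periodic with period $t_k$. It goes during the first $1/\kappa_k$ units of each period and waits for the rest. Thus in any time interval of length $x$, the gate at $N_k$ is open for a time at most

$$(x/t_k+1)/\kappa_k\le G_k(2^kx+1). \tag{3.2}$$

The jump chain under $\pi$ is that of $Q^0$.

*The explosion is fast.* A sojourn at $N_l$ survives each full period with probability $e^{-1}$, so its conditional mean is at most $2t_l$. Once $N_l$ is reached, the expected number of visits to it is $\kappa_lG_l$. The expected total time there is therefore at most $2\cdot2^{-l}$. For a start at $N_k$ at any time $s$, (3.1) gives

$$E(\zeta-s)\le2^{-k}+2\sum_{l\ge k}2^{-l}+2\cdot4^{-k}\sum_{1\le l<k}2^{-l}\le6\cdot2^{-k}. \tag{3.3}$$

*The explosion time has no atoms.* Start at $N_k$ at time $s$, and fix $t\ge s$. If $t-s>12\cdot2^{-k}$, then $P(\zeta=t)\le1/2$ by (3.3). Suppose instead that $t-s\le12\cdot2^{-k}$. By (3.2), the gate is open for at most $13G_k$ during $[s,t]$. The total time which the process spends at $N_k$ with the gate open is exponential with mean $G_k$. Hence $P(\zeta>t)\ge e^{-13}$. In both cases $P(\zeta=t)\le1-e^{-13}$.

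Now take any initial state in the right half. For large $k$, let $T_k$ be the hitting time of $N_k$, so that $T_k\uparrow\zeta$. We have shown that $P(\zeta=t\mid\mathcal F_{T_k})\le1-e^{-13}$. By Lévy's zero–one law these conditional probabilities converge to $1\{\zeta=t\}$. Thus $P(\zeta=t)=0$.

*There is no return through the right half.* Let $z(t)\ge0$ be the difference between a substochastic solution on the right half, started at time $s$, and the minimal solution. Then $z$ solves the forward equation and $z(s)=0$.

For $i<N_k$, let $\psi_k(i)$ be the expected time which the $Q^0$ process spends at $0$ before reaching $N_k$. Put $\psi_k(i)=0$ for $i\ge N_k$. The vector $Q^0\psi_k$ equals $-1$ at $0$, some $\gamma_k\ge0$ at $N_k$, and zero elsewhere. Since $\psi_k$ has finite support and the chain is transient, $\psi_k=-GQ^0\psi_k$. Evaluating this at $N_k$ and using (3.1), we find

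$$\gamma_kG_k=G(N_k,0)\le4^{-k}G(0,0).$$

Each row of $Q(t,\pi)$ on the right half is either the row of $Q^0$ or zero. The forward equation, the bound $z_{N_k}\le1$ and (3.2) therefore give

$$z(t)\psi_k\le\gamma_kG_k\bigl(2^k(t-s)+1\bigr)\le G(0,0)\bigl(2^{-k}(t-s)+4^{-k}\bigr).$$

The right side tends to zero, while $\psi_k(i)\to G(i,0)>0$ for every $i$. Hence $z(t)=0$.

By Lemma 3.1, $\pi$ is admissible and $\Psi(\pi)_i=\alpha^{-1}E_ie^{-\alpha\zeta}$ for $i\ge0$. By (3.3), its return at $N_k$ is at least $\alpha^{-1}-6\cdot2^{-k}$. □

The next lemma supplies the matching uniqueness condition for $L=1$. Its exponent is the one familiar from Carleman's criterion for Jacobi matrices.

LEMMA 3.3. *Consider a stationary policy on the integers with jumps of size one and $q_i\le M(|i|)$. If it has two different transition functions, then $\sum M(j)^{-1/2}<\infty$.*

PROOF. Let $b_j=q_{j,j+1}$ and $d_j=q_{j,j-1}$. Choose an initial state, an initial time and $\lambda>0$ for which the two rows have different Laplace transforms at $\lambda$. Their difference $\nu$ is nonzero and summable, has sum zero, and satisfies $\nu Q=\lambda\nu$. Both rows dominate the minimal solution, which therefore is not stochastic. So the vector $h$ of Section 2, formed with $\lambda$ in place of $\alpha$, is nonzero. It satisfies $0\le h\le\mathbf 1$ and $Qh=\lambda h$.

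Put $J_j=\nu_{j+1}d_{j+1}-\nu_jb_j$. Then $J_j-J_{j-1}=\lambda\nu_j$. If $[k,l]$ were a finite maximal interval on which $\nu>0$, we would have $J_{k-1}\ge0\ge J_l$, which is impossible. The same argument applies to $-\nu$. Since both signs occur, one of them occupies a right half line and the other a left half line.

Choose $i$ with $h_i>0$. As $(Qh)_i>0$, the vector $h$ is larger at a neighbor of $i$. After a reflection we may assume that $h_{i+1}>h_i$. Induction gives

$$b_j(h_{j+1}-h_j)=\lambda h_j+d_j(h_j-h_{j-1})>0,\qquad j>i. \tag{3.4}$$

After a change of sign, $\nu$ is positive exactly on some $[k,\infty)$. Then $J_j\ge0$ for $j\ge k-1$.

Put $W_j=\nu_jb_j(h_{j+1}-h_j)$. For large $j$, (3.4) and $J_{j-1}\ge0$ give

$$W_j\ge\nu_jd_j(h_j-h_{j-1})\ge W_{j-1}>0 .$$

Thus $W_j\ge c>0$ for large $j$, and

$$M(j)^{-1/2}\le b_j^{-1/2}\le c^{-1/2}\,\nu_j^{1/2}(h_{j+1}-h_j)^{1/2}.$$

The right side is summable by the Cauchy–Schwarz inequality. □

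The main result now follows.

THEOREM 3.4. *Let $M$ be positive and nondecreasing, and let $L\in\{1,2,\dots,\infty\}$.*

(i) *If* (1.4) *holds, then in every model of $\mathcal C_L(M)$ stationary policies suffice and $g$ satisfies* (1.3).

(ii) *If* (1.4) *fails, then $\mathcal C_L(M)$ contains a model with two actions and $r\in\{0,1\}$ which has the following properties. Admissible stationary policies exist, and each has return zero at every $i\ge0$. Some admissible Markov policy $\pi$ has $\sup_{i\ge0}\Psi(\pi)_i=1/\alpha$.*

PROOF. (i) By Corollary 2.6 and Theorem 2.5(ii), it is enough to show that no stationary policy has two transition functions. For $L=1$ this is Lemma 3.3.

In the other cases every stationary policy is regular. This is clear if $M$ is bounded. If $L$ is finite, an unbounded path visits every sufficiently distant block $\{i:kL\le|i|<(k+1)L\}$. Since $M$ is monotone and $\sum1/M(j)=\infty$, the sum of the reciprocal rates along the path diverges. It also diverges along a bounded path. This is the usual criterion for regularity.

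(ii) Let $L=1$ and $\sum M(j)^{-1/2}<\infty$. Then also $\sum1/M(j)<\infty$. Put $c_{-1}=0$ and, for $j\ge0$,

$$c_j=M(j)^{1/2},\qquad m_j=2/c_j,\qquad q^0_{j,j+1}=c_j/m_j,\qquad q^0_{j,j-1}=c_{j-1}/m_j .$$

Then $q_j^0\le M(j)$. The row $m$ is summable and satisfies detailed balance. The jump chain is transient because $\sum1/c_j<\infty$, and every $j\ge1$ is a cut point. Lemma 3.2 applies.

Let $2\le L<\infty$ and $\sum1/M(j)<\infty$. Choose even integers $0=n_0<n_1<\cdots$ with $\sum_{j\ge n_k}1/M(j)\le4^{-k}$ for $k\ge1$. Give state $j$ the total rate $M(j)$, and let the jumps be as follows.

- From $n_k$, $k\ge1$, jump to $n_k+2$ with probability $2/3$ and to $n_k-1$ with probability $1/3$.
- From any other even state $j$, jump to $j+2$.
- From $n_k+1$, $k\ge0$, jump to $n_k$. From any other odd state $j$, jump to $j-2$.

This chain is irreducible, and each $n_k$ with $k\ge1$ is a cut point. Observed at the states $n_k$ it is a random walk with upward probability $2/3$, so it is transient. An invariant measure for the jump chain is given by $x_0=1$, $x_{n_k}=3\cdot2^{k-1}$ for $k\ge1$, and $x_j=2^k$ for $n_k<j<n_{k+1}$. The row $m_j=x_j/M(j)$ is summable and satisfies $mQ^0=0$. Again Lemma 3.2 applies.

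Finally, let $L=\infty$ and let $M$ be unbounded. Take the first example with the bound $4^j$. Choose increasing positive integers $n(j)$ with $M(n(j))\ge4^j$. Move state $j\ge0$ to $n(j)$ and state $-j<0$ to $-n(j)$. Make the unused integers absorbing, with return zero. The forward equation keeps their probabilities constant, so admissibility and the other returns are unchanged. □

**4. Two complements.** For finite $L$, the remaining conclusions of [9] do not extend beyond the condition for regularity. Part (i) below is known in substance [7], [13]. Part (ii) adapts the familiar stopping problem in which it always pays to stop later.

THEOREM 4.1. *Let $L$ be finite.*

(i) *If $\sum1/M(j)=\infty$, then in every model of $\mathcal C_L(M)$ the vector $g$ is the only bounded solution of* (1.3). *If $\mathbf A$ is finite, some stationary policy is optimal.*

(ii) *If $\sum1/M(j)<\infty$, then $\mathcal C_1(M)$ contains a model with two actions in which every stationary policy is admissible and stationary policies suffice, but no policy is optimal. In this model* (1.3) *has a continuum of bounded solutions, and policy iteration has a cycle of length two.*

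PROOF. (i) Every stationary policy is regular, as was shown in the proof of Theorem 3.4. Hence $g=\sup_\sigma\Psi(\sigma)$ solves (1.3), and (2.1) applies to every bounded vector. If $v$ is a bounded solution, (2.1) gives $v\ge\Psi(\sigma)$ for all $\sigma$. If $\sigma$ attains the supremum in the equation for $v$ within $\varepsilon$, it also gives $v\le\Psi(\sigma)+\varepsilon\alpha^{-1}\mathbf 1$. Thus $v=g$. For finite $\mathbf A$ the supremum is attained, and the corresponding $\sigma$ is optimal.

(ii) Use the left half of Section 3, with return zero. At $j\ge0$, "go" moves to $j+1$ at the rate $M(j)$ and earns nothing, while "wait" has rate zero and earns $r_j$. Here

$$r_j=\prod_{k\ge j}\Bigl(1+\frac{2\alpha}{M(k)}\Bigr)^{-1},\qquad\text{and we put}\qquad v_j=\frac1\alpha\prod_{k\ge j}\Bigl(1+\frac{\alpha}{M(k)}\Bigr)^{-1},$$

with $v=0$ on the left half. On the right half the forward equation is triangular, so its solution is unique for every policy. Under a stationary policy, $\zeta$ is either infinite or a sum of independent exponential variables. Lemma 3.1 shows that every stationary policy is admissible, and Corollary 2.6 shows that they suffice.

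We have $M(j)(v_{j+1}-v_j)=\alpha v_j>r_j$. Hence $cv$ solves (1.3) for every $c\ge1$. Apply Dynkin's formula up to the hitting time of $n$, and let $n\to\infty$. For any admissible $\pi$ and $i\ge0$ we obtain

$$v_i-\Psi(\pi)_i=E_i\int_0^\zeta e^{-\alpha t}(\alpha v_{X_t}-r_{X_t})\,1\{\pi(X_t,t)=\text{wait}\}\,dt+\alpha^{-1}E_ie^{-\alpha\zeta},$$

where $X_t$ is the state at time $t$. The total time spent using "go" is almost surely finite. So almost every path either explodes or waits for a positive time, and the right side is positive. On the other hand, the policy which goes below $k$ and waits from $k$ on has a return tending to $v_i$ as $k\to\infty$. Thus $g=v$, and no policy is optimal.

The policy which always goes has return zero, so the improvement step replaces it by the policy which always waits. The latter has return $r_j/\alpha$ at $j\ge0$. Since $M(j)(r_{j+1}-r_j)/\alpha=2r_j>r_j$, the next step restores the policy which always goes. □

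The example for $L=1$ uses both ends of the line. With only one end, as in a controlled queue, no growth condition is needed.

THEOREM 4.2. *Let $\mathbf S=\{0,1,\dots\}$, let all jumps have size one, and suppose that an admissible policy exists. Then stationary policies suffice.*

PROOF. Suppose that a stationary policy has two transition functions. Form $\nu$ and $J$ as in Lemma 3.3, with $J_{-1}=0$. As in that proof, $\nu$ takes both signs, and no maximal interval on which it is positive, or on which it is negative, is finite. This is impossible on a half line. Corollary 2.6 now applies. □
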